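\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Lap}{\mathcal L}
\newcommand{\Orth}{\mathcal O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eff}{eff}

\title{Designs for treatment comparisons on graphs without symmetry: exact optimality conditions and sharp efficiency bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent trials are to be allocated to treatments in order to estimate the differences indicated by the edges of a graph. Rosa proved that equal allocation is optimal for all orthogonally invariant information functions if the graph has a cyclic automorphism. We show that a design optimal for all these criteria exists if and only if the graph is walk-regular, and that it is then uniform. For arbitrary contrasts, we also determine all partitions of the treatments over which a design can be averaged without loss.
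For graphs with no structure at all, we prove that the vertex degrees $d_i$ determine the $\Phi_{-q}$-optimal proportions up to the sharp factor $2^{|q-1|/(q+1)}$, and we find the exact worst-case efficiency of the design proportional to $d_i^{q/(q+1)}$ for every $q\in[0,\infty]$. For instance, it exceeds $98\%$ for $q=2$. If edge weights are allowed, no rule based on the degrees has a better guarantee. Finally, on large nearly Ramanujan graphs the uniform design is asymptotically optimal for all orthogonally invariant criteria at once if and only if the girth tends to infinity.
\end{abstract}

\section{Introduction}

Suppose that $v$ treatments are tested in independent trials, and that only certain contrasts of their effects are of interest. The experimenter has to decide what share of the trials each treatment receives. These proportions matter in more complicated experiments too, since optimal approximate designs under additive nuisance effects must attain them (\cite{RosaHarman}). They usually depend on the optimality criterion, so it is useful to know when they do not, and how far a simple formula can be trusted when they do.

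\cite{Rosa} represented a system of pairwise comparisons by a graph and expressed all eigenvalue-based criteria through its vertex-weighted Laplacian. His result covering all criteria (Theorems 4 and 5 there) says that the uniform design is optimal for every orthogonally invariant information function, provided that the system is invariant under a permutation with a single cycle. For a permutation with several cycles, his Theorem 6 allows the proportions to be equalized within each cycle. For individual criteria, he showed that proportions given by $1$, $\sqrt{d_i}$ and $d_i$, where $d_i$ are the vertex degrees, are respectively $D$-optimal for connected graphs, $A$-optimal for all graphs, and $E$-optimal for bipartite graphs.

The symmetry theorems rest on averaging over a group, a method studied in general by \cite{GPW}, and their conditions are only sufficient. We replace them by conditions that are necessary and sufficient and involve no group. For a graph, some design is optimal for all criteria exactly when the graph is walk-regular in the sense of \cite{GodsilMcKay} (Theorem \ref{tAll}). We characterize the partitions within which proportions can always be equalized, and show that there is a coarsest one (Theorem \ref{tPart}). The eigenprojector argument in Theorem \ref{tAll} is of a known type. \cite{Harman08} gave an equivalence theorem for Schur optimality in linear regression, and \cite{ACG} recently proved that uniform \emph{edge} weights optimize all partial sums of Laplacian eigenvalues exactly for $1$-walk-regular and $1$-walk-biregular graphs. Theorem \ref{tAll} is the counterpart of these results for treatment contrasts and vertex weights.
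\bigskip

Most graphs are not walk-regular, and the larger part of the paper concerns them. For every graph and every Kiefer criterion $\Phi_{-q}$, we bound the efficiency of the design proportional to $d_i^{q/(q+1)}$ by an explicit constant, which is best possible for each $q$ (Theorem \ref{tSharp}). This design interpolates Rosa's three formulas, and it is uniform on regular graphs. The main step is a pointwise estimate of the unknown optimal design (Theorem \ref{tDegree}). We combine it with the Araki--Lieb--Thirring inequality and with a reverse inequality for power means that goes back to \cite{Specht}.

For large regular graphs with a nearly optimal spectral gap, we also determine when the conclusion of Rosa's theorem holds asymptotically (Theorem \ref{tLarge}). There we use the idea of \cite{Harman04} of reducing all criteria to partial sums of eigenvalues.

\subsection{Notation}

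We write $1_v$ for the vector of ones, $e_i$ for the $i$-th unit vector, $J=1_v1_v^T$, and $|w|=\sum_i w_i$ for a vector $w>0$. The Loewner order is $\preceq$, and the eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\dots$. Let $B\succeq0$ have distinct positive eigenvalues $\theta_1,\dots,\theta_m$ with eigenprojectors $P_1,\dots,P_m$. We put $g(B)=\sum_j g(\theta_j)P_j$, so that $B^0$ is the projector onto the column space of $B$. A number lies \emph{between} $a$ and $b$ if it belongs to the closed interval with these endpoints, in either order.

\subsection{The Model}

A trial with treatment $i\in\{1,\dots,v\}$ has mean response $\tau_i$, and the errors are independent with a common variance. We estimate $Q^T\tau$, where $Q^T1_v=0$, no row of $Q$ is zero, and $Q$ has rank $r$. A \emph{design} is a vector $w>0$ with $|w|=1$, and the uniform design is $\bar w=1_v/v$.

Put $L=QQ^T$ and fix a $v\times r$ matrix $K$ with $KK^T=L$. For any vector $w>0$, not necessarily normalized, let
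$$M(w)=\diag(w),\qquad V(w)=K^TM^{-1}(w)K,\qquad N(w)=V^{-1}(w).$$
The eigenvalues of $N(w)$ are the positive eigenvalues of $(Q^TM^{-1}(w)Q)^+$. Thus $N(w)$ serves as the information matrix for both full-rank and rank deficient systems.

Let $\Orth$ be the class of orthogonally invariant information functions, regarded as functions on positive definite $r\times r$ matrices. They are positive, concave, positively homogeneous and isotonic, and depend only on the eigenvalues. We write $\Phi(w)=\Phi(N(w))$. The efficiency of a design $u$ is $\eff_\Phi(u)=\Phi(u)/\sup_w\Phi(w)$, with the supremum over designs. We call $u$ \emph{$\Orth$-optimal} if its efficiency is $1$ for all $\Phi\in\Orth$.

The class $\Orth$ contains the Kiefer criteria
$$\Phi_{-q}(w)=\big(T_q(w)/r\big)^{-1/q},\qquad T_q(w)=\tr V^q(w),\qquad 0<q<\infty,$$
and their limits at $q=0$ and $q=\infty$. The values $q=0,1,\infty$ give $D$-, $A$- and $E$-optimality. The function $\Phi_{-q}(w)$ is non-increasing in $q$, and jointly continuous in $q\in[0,\infty]$ and $w>0$. The corresponding efficiency is denoted by $\eff_q$.

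\section{Graph representation}

\subsection{Graphs and Laplacians}

Suppose that each column of $Q$ is a non-zero multiple of some $e_i-e_j$. Then $L$ is the Laplacian of a \emph{weighted graph} without isolated vertices, whose edge weights are the squared multipliers. Its degrees $d_i=L_{ii}$ satisfy
\begin{equation}\label{eGraph}
\sum_{j=1}^v|L_{ij}|=2d_i,\qquad |L_{ij}|\le\min(d_i,d_j).
\end{equation}
An ordinary system of distinct pairwise comparisons corresponds to a \emph{simple graph}. A simple graph with adjacency matrix $A$ is \emph{walk-regular} if every power of $A$ has a constant diagonal. Equivalently, every power of $L$ has a constant diagonal, because either condition forces regularity, and then $L=dI-A$.

For any system of contrasts, we follow \cite{Rosa} and put
$$\Lap_w=M^{-1/2}(w)\,L\,M^{-1/2}(w).$$
For graphs this is the Laplacian of \cite{ChungLanglands} with vertex weights $1/w_i$. If $Z=M^{-1/2}(w)K$, then $V(w)=Z^TZ$ and $\Lap_w=ZZ^T$. Hence these matrices have the same positive eigenvalues, which is the content of Rosa's Theorem 1. The singular value decomposition also gives, for any function $f$,
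\begin{equation}\label{eSVD}
Zf(V(w))Z^T=\Lap_wf(\Lap_w).
\end{equation}

\subsection{Criteria and diagonal entries}

The eigenvalues of $\Lap_u$ give the value of a criterion at $u$. To compare $u$ with other designs, we use the diagonal entries of functions of $\Lap_u$. The first lemma is a form of the supergradient argument behind the equivalence theorems (see \cite{Pukelsheim}).

\begin{lemma}\label{lSupport}
Fix $u>0$.
\begin{enumerate}
\item[(i)] If $f\ge0$ and $g(\lambda)=f(\lambda)/\lambda$, then for all $w>0$
$$\tr\big(f(V(u))N(w)\big)\le\sum_i\frac{w_i}{u_i}\,g(\Lap_u)_{ii},$$
with equality at $w=u$.
\item[(ii)] For each $\Phi\in\Orth$ there is a function $g$ such that $\Phi(w)\le\sum_i(w_i/u_i)g(\Lap_u)_{ii}$ for all $w>0$, with equality at $w=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eSVD},
\begin{equation}\label{eProj}
KN(w)K^T=M^{1/2}(w)\Lap_w^0M^{1/2}(w)\preceq M(w).
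\end{equation}
The matrix $H=M^{-1}(u)KN(u)$ satisfies $K^TH=I$. Therefore $N(w)\preceq H^TM(w)H$, and substitution shows equality at $w=u$. By \eqref{eSVD}, $Hf(V(u))H^T=M^{-1/2}(u)g(\Lap_u)M^{-1/2}(u)$, which gives (i).

Let $Y$ be a supergradient of $\Phi$ at $N(u)$. By homogeneity, $\Phi(B)\le\tr(YB)$ for all positive definite $B$, with equality at $N(u)$. Since $\Phi>0$, we have $Y\succeq0$. These properties are kept when $Y$ is replaced by the average of $OYO^T$ over the group of orthogonal matrices $O$ commuting with $N(u)$. The average acts as a scalar on each eigenspace of $N(u)$, so it equals $f(V(u))$ for some $f\ge0$. Now (ii) follows from (i).
\end{proof}

In particular, $w\mapsto\Phi(w)$ is concave. For $0\le q<\infty$, define a probability vector $\pi(w)$ by
$$\pi_i(w)=(\Lap_w^q)_{ii}/\tr\Lap_w^q.$$
Since $\partial V(w)/\partial w_i=-w_i^{-1}Z^Te_ie_i^TZ$, identity \eqref{eSVD} gives
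\begin{equation}\label{eGrad}
\frac{\partial}{\partial w_i}\log\Phi_{-q}(w)=\frac{\pi_i(w)}{w_i}.
\end{equation}
Thus the usual equivalence theorem takes the form
\begin{equation}\label{eEquiv}
\text{a design $w$ is $\Phi_{-q}$-optimal if and only if }\pi(w)=w.
\end{equation}

The Araki--Lieb--Thirring inequality (\cite{Araki}) states that, for $B,X\succeq0$,
$$\tr(X^{1/2}BX^{1/2})^q\le\tr(X^qB^q)\quad\text{if }q\ge1,$$
and that the reverse holds if $0<q\le1$.

\begin{lemma}\label{lALT}
Let $u,w>0$, $x_i=u_i/w_i$ and $\pi=\pi(u)$. If $1\le q<\infty$, then
$$\Big(\sum_i\pi_ix_i\Big)^q\le\frac{T_q(w)}{T_q(u)}\le\sum_i\pi_ix_i^q.$$
If $0<q\le1$, both inequalities are reversed.
\end{lemma}

\begin{proof}
With $X=\diag(x)$ we have $\Lap_w=X^{1/2}\Lap_uX^{1/2}$, so the right-hand inequality is the one just quoted. Next, $\Lap_w$ has the same eigenvalues as $B=\Lap_u^{1/2}X\Lap_u^{1/2}$. Let $z_j$ be an orthonormal eigenbasis of $\Lap_u$, with eigenvalues $\lambda_j$. For $q\ge1$, two applications of Jensen's inequality give
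$$T_q(w)=\sum_jz_j^TB^qz_j\ge\sum_j\lambda_j^q(z_j^TXz_j)^q\ge T_q(u)\Big(\sum_j\frac{\lambda_j^q}{T_q(u)}z_j^TXz_j\Big)^q.$$
The last sum is $\sum_i\pi_ix_i$. For $q\le1$ both applications are reversed.
\end{proof}

\section{Optimality and efficiency}

\subsection{Efficiency of an arbitrary design}

We first make \eqref{eEquiv} quantitative, with bounds that do not involve the number of treatments. For a design $u$ and $0<\alpha<1$, put
$$R_\alpha(u)=\Big(\sum_i\pi_i(u)^\alpha u_i^{1-\alpha}\Big)^{1/(1-\alpha)}.$$
Thus $-\log R_\alpha(u)$ is the R\'enyi divergence of order $\alpha$ of $\pi(u)$ from $u$.

\begin{theorem}\label{tRenyi}
For any system of contrasts, any design $u$ and $0<q<\infty$,
\begin{align*}
R_{1/2}(u)&\le\eff_q(u)\le R_{1/(q+1)}(u)&&\text{if }q\ge1,\\
R_{1/(q+1)}(u)&\le\eff_q(u)\le R_{1/2}(u)&&\text{if }q\le1.
\end{align*}
\end{theorem}

\begin{proof}
We have $\eff_q(u)^q=\inf_wT_q(w)/T_q(u)$. For $b_i>0$ and $t>0$, H\"older's inequality shows that the minimum of $\sum_ib_iw_i^{-t}$ over designs is $(\sum_ib_i^{1/(t+1)})^{t+1}$. Minimize the three expressions in Lemma \ref{lALT}, using $t=1$ on the left and $t=q$ on the right.
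\end{proof}

\begin{corollary}\label{cLimit}
Fix $0<q<\infty$. Along any sequence of systems of contrasts and designs $u$, we have $\eff_q(u)\to1$ if and only if $\sum_i|\pi_i(u)-u_i|\to0$.
\end{corollary}

\begin{proof}
Write $1-R_\alpha(u)^{1-\alpha}=\sum_iu_i\psi(\pi_i(u)/u_i)$ with $\psi(x)=1+\alpha(x-1)-x^\alpha$. This function is convex and non-negative, and vanishes only at $1$. For each $\varepsilon>0$ there is therefore a constant $C$ with $\psi(x)\le|x-1|\le\varepsilon+C\psi(x)$ for all $x\ge0$. So, for each fixed $\alpha$, the stated condition is equivalent to $R_\alpha(u)\to1$.
\end{proof}

\subsection{Optimal proportions and vertex degrees}

Except for $q=1$, the optimal proportions in general depend on the whole graph. The next theorem limits this dependence. Throughout this section,
$$h=2^{(q-1)/(q+1)}.$$

\begin{theorem}\label{tDegree}
For every weighted graph and $0<q<\infty$, a $\Phi_{-q}$-optimal design exists. Every such design is proportional to a vector with entries
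$$w_i=y_i\,d_i^{\,q/(q+1)},\qquad\text{where each $y_i$ lies between $1$ and $h$.}$$
\end{theorem}

\begin{proof}
Since $T_q(w)\ge\max_i(d_i/w_i)^q$, the function $T_q$ attains its minimum at some design $w^*$. For any such $w^*$, put $w=T_q(w^*)^{1/(q+1)}w^*$. Then \eqref{eEquiv} becomes
\begin{equation}\label{eFixed}
(\Lap_w^q)_{ii}=w_i,\qquad i=1,\dots,v.
\end{equation}
As $\Lap_w^q\succeq0$, this also bounds the off-diagonal entries: $|(\Lap_w^q)_{ij}|\le\sqrt{w_iw_j}$. By \eqref{eGraph},
$$(\Lap_w^{q+1})_{ii}=\sum_j\frac{L_{ij}}{\sqrt{w_iw_j}}(\Lap_w^q)_{ij}\le\sum_j|L_{ij}|=2d_i.$$
Fix $i$ and put $m_t=(\Lap_w^t)_{ii}$ for $t>0$. By the spectral theorem, these are the moments of a probability measure on $[0,\infty)$, so $\log m_t$ is convex in $t$. We know that
$$m_1=d_i/w_i,\qquad m_q=w_i,\qquad m_{q+1}\le2d_i.$$
If $q\ge1$, Jensen's inequality gives $m_q\ge m_1^q$, and log-convexity gives $m_q^q\le m_1m_{q+1}^{q-1}$. Hence
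$$d_i^q\le w_i^{q+1}\le2^{q-1}d_i^q.$$
If $q\le1$, we have instead $m_q\le m_1^q$ and $m_1\le m_q^qm_{q+1}^{1-q}$, which yield $2^{q-1}d_i^q\le w_i^{q+1}\le d_i^q$.
\end{proof}

\subsection{Degree designs}

For $q\in[0,\infty]$, define the \emph{degree design} by
$$w_i^{(q)}=\frac{d_i^{\,q/(q+1)}}{\sum_jd_j^{\,q/(q+1)}},$$
with exponent $1$ for $q=\infty$. For $q\notin\{0,1,\infty\}$, let
\begin{equation}\label{eConst}
c(q)=\frac{(q+1)(\kappa-1)}{q\kappa}\Big(\frac{q+1}{\kappa}\Big)^{1/q},\qquad\kappa=\frac{h^{q+1}-1}{h-1}.
\end{equation}
We have $\kappa=1+q\log2+O(q^2)$ as $q\to0$, $\kappa\to2$ as $q\to1$, and $\kappa\sim2^{q-1}$ as $q\to\infty$. So $c$ extends continuously by $c(0)=\frac e2\log2$, $c(1)=1$ and $c(\infty)=\frac12$. Some values, rounded down, are
$$
\begin{array}{c|ccccccc}
q&0&1/2&1&2&3&5&\infty\\\hline
c(q)&0.942&0.990&1&0.980&0.942&0.863&0.5
\end{array}
$$

\begin{theorem}\label{tSharp}
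Let $q\in[0,\infty]$.
\begin{enumerate}
\item[(i)] For every weighted graph, $\eff_q(w^{(q)})\ge c(q)$.
\item[(ii)] The infimum of $\eff_q(w^{(q)})$ over simple graphs is $c(q)$. So is its infimum over weighted graphs with equal degrees, for which $w^{(q)}=\bar w$.
\item[(iii)] No rule that chooses a design from $(d_1,\dots,d_v)$ alone has a worst-case efficiency greater than $c(q)$ over weighted graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $0<q<\infty$ and $u_i=d_i^{q/(q+1)}$, so that $w^{(q)}=u/|u|$. Write $\langle z\rangle=\sum_iu_iz_i/|u|$, and take functions of vectors componentwise. We claim that there are numbers $y_i$ between $1$ and $h$ such that
\begin{equation}\label{eRatio}
\eff_q(w^{(q)})^q\ge\frac{\langle y\rangle^{q+1}}{\langle y^{q+1}\rangle}.
\end{equation}

Suppose that $q\ge1$, and take $w_i=u_iy_i$ from Theorem \ref{tDegree}, normalized as in \eqref{eFixed}. Then $T_q(w)=|w|$, so the optimal value is
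$$T_q(w/|w|)=|w|^{q+1}=|u|^{q+1}\langle y\rangle^{q+1}.$$
Lemma \ref{lALT}, with the roles of $u$ and $w$ exchanged, gives $T_q(u)\le\sum_iw_iy_i^q$. Thus $T_q(u/|u|)\le|u|^{q+1}\langle y^{q+1}\rangle$, and \eqref{eRatio} follows.

Suppose that $q<1$. Fix $i$, and now let $m_t=(\Lap_u^t)_{ii}$. Then $m_1=d_i^{1/(q+1)}$ and $m_1^q=u_i$. By \eqref{eGraph}, $|L_{ij}|\le d_i^{1/(q+1)}d_j^{q/(q+1)}=m_1u_j$, and hence
$$m_2=\sum_j\frac{L_{ij}^2}{u_iu_j}\le\frac{m_1}{u_i}\sum_j|L_{ij}|=2m_1^2.$$
Log-convexity gives $m_1^{2-q}\le m_qm_2^{1-q}$, and Jensen's inequality gives $m_q\le m_1^q$. It follows that $2^{q-1}u_i\le m_q\le u_i$. We may therefore write $(\Lap_u^q)_{ii}=u_iy_i^{q+1}$ with $h\le y_i\le1$. Then $\pi_i(w^{(q)})=w_i^{(q)}y_i^{q+1}/\langle y^{q+1}\rangle$, and the lower bound $R_{1/(q+1)}$ in Theorem \ref{tRenyi} is exactly \eqref{eRatio}.

If $q=1$, all $y_i$ equal $1$ and we are done. Otherwise put $x=\langle y\rangle$. Between $1$ and $h$ the function $t^{q+1}$ lies below its chord, so
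\begin{equation}\label{eChord}
\frac{\langle y\rangle^{q+1}}{\langle y^{q+1}\rangle}\ge\frac{x^{q+1}}{1+\kappa(x-1)},
\end{equation}
with equality if all $y_i\in\{1,h\}$. The right-hand side equals $1$ at $x=1$ and $x=h$, and is smaller in the interior. Its minimum is thus at its only stationary point $x_0=(q+1)(\kappa-1)/(q\kappa)$, where it equals $c(q)^q$.

We have proved $\Phi_{-q}(w^{(q)})\ge c(q)\Phi_{-q}(w)$ for every design $w$ and $0<q<\infty$. Continuity extends this to $q=0$ and $q=\infty$.

(ii) Take a disjoint union of complete graphs on $2$ and on $n$ vertices, with constant edge weights on each component. The weights can all be $1$, or they can be chosen to make all degrees $1$; the following argument covers both choices. Let $0<q<\infty$. For a vertex $i$ in a component of size $k$, put
$$y_i=\Big(\frac{k}{k-1}\Big)^{(q-1)/(q+1)}.$$
The corresponding block of $L$ is $kd_i/(k-1)$ times a projector with diagonal entries $(k-1)/k$. Hence $(\Lap_u^q)_{ii}=u_iy_i^{q+1}$. Since $y$ is constant on components, the vector $w_i=u_iy_i$ satisfies \eqref{eFixed}. So $w/|w|$ is optimal, and
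\begin{equation}\label{eExtremal}
\frac{\Phi_{-q}(w^{(q)})}{\Phi_{-q}(w/|w|)}=\langle y\rangle\Big(\frac{\langle y^{q+1}\rangle}{\langle y\rangle}\Big)^{-1/q}.
\end{equation}
Here $y_i=h$ on the components of size $2$, and $y_i\to1$ on the others as $n\to\infty$. By choosing the numbers of components of the two kinds, we can make $\langle y\rangle$ tend to any prescribed value between $1$ and $h$. If $q\neq1$, choosing $x_0$ makes \eqref{eExtremal} tend to $c(q)$, by the equality case of \eqref{eChord}. The case $q=1$ is trivial.

For a fixed graph, both designs in \eqref{eExtremal} have positive limits as $q\to0$ and as $q\to\infty$. The limits of \eqref{eExtremal} thus bound the two remaining efficiencies from above. At $q=0$ the limit is $\langle y\rangle\exp(-\langle y\log y\rangle/\langle y\rangle)$, where $y_i\in\{\frac12,1-\frac1n\}$. Letting $n\to\infty$ and $\langle y\rangle\to\log2$ gives $\frac e2\log2$. At $q=\infty$ the limit is $\langle y\rangle/2$, and we let $\langle y\rangle\to1$.

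(iii) Take a graph from (ii) with all degrees $1$. The rule returns the same design $z$ for every relabelling of this graph. The average of all permutations of $z$ is $\bar w$. By concavity, there is a relabelling on which $z$ is no more efficient than $\bar w$.
\end{proof}

The same graphs show that the interval in Theorem \ref{tDegree} cannot be shortened. They are disconnected, but for $q>0$ the constant is also sharp for connected weighted graphs. Indeed, adding a complete graph with a small edge weight keeps equal degrees equal, and the ratio of the $\Phi_{-q}$-values of two fixed designs is continuous in $L$. We do not determine the best constant for graphs that are both simple and connected.

\begin{example}
For a triangle with a pendant edge, \cite{Rosa} observed that proportionality to the degrees $(3,2,2,1)$ is not $E$-optimal, so among his formulas only those for $q=0$ and $q=1$ apply. Theorem \ref{tSharp} applies for every $q$. For example, $w^{(2)}\approx(0.333,0.254,0.254,0.160)^T$ has $\Phi_{-2}$-efficiency above $0.98$.
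\end{example}

The graph entered the lower bounds only through \eqref{eGraph}. Consider any system of contrasts with $\sum_j|L_{ij}|\le\rho L_{ii}$ for all $i$, and put $d_i=L_{ii}$ and $h=\rho^{(q-1)/(q+1)}$. The same proofs give Theorem \ref{tDegree}, and the bound \eqref{eConst} for $1<q<\infty$. They give it for $0<q<1$ as well if $|L_{ij}|\le\min(d_i,d_j)$, which holds whenever $L$ has a constant diagonal.

On the other hand, no constant bound holds for the uniform design over all of $\Orth$, even on regular graphs.

\begin{example}
Take one cycle of length $\ell$ and many disjoint triangles, and let $\Phi(w)=\tr N(w)$. The reciprocals of the positive Laplacian eigenvalues of an $\ell$-cycle sum to $(\ell^2-1)/12$. Thus $\Phi(\bar w)\to2/9$ as the number of triangles grows. A design that spreads half of the trials evenly over the $\ell$-cycle has value at least $(\ell^2-1)/(24\ell)$. So $\eff_\Phi(\bar w)$ can be arbitrarily small.
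\end{example}

\section{Systems of contrasts without symmetry}

\subsection{Optimality for all criteria}

We now turn to the whole class $\Orth$ and give the exact condition that replaces cyclic symmetry.

\begin{theorem}\label{tAll}
Let $u$ be a design for a system of contrasts, and let $\Lap_u$ have distinct positive eigenvalues $\theta_1,\dots,\theta_m$ with eigenprojectors $P_1,\dots,P_m$. The following are equivalent:
\begin{enumerate}
\item[(a)] $u$ is $\Orth$-optimal;
\item[(b)] $u$ is $\Phi_{-q}$-optimal for at least $m$ distinct values $q\in[0,\infty)$;
\item[(c)] $(P_j)_{ii}=u_i\tr P_j$ for all $i$ and $j$.
\end{enumerate}
In particular, $\bar w$ is $\Orth$-optimal if and only if each of $L,L^2,\dots,L^r$ has a constant diagonal. A simple graph admits an $\Orth$-optimal design if and only if it is walk-regular, and then $\bar w$ is the only such design.
\end{theorem}

\begin{proof}
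Clearly (a) implies (b). Under (b), condition \eqref{eEquiv} shows that for each $i$ the function
$$q\mapsto\sum_{j=1}^m\theta_j^q\big((P_j)_{ii}-u_i\tr P_j\big)$$
has $m$ distinct zeros. By Rolle's theorem and induction, a non-trivial real combination of $m$ distinct exponentials has at most $m-1$ real zeros. This gives (c). Under (c), $g(\Lap_u)_{ii}/u_i$ is independent of $i$ for every $g$. The upper bound in Lemma \ref{lSupport}(ii) is then the same for all designs, and (a) follows. The statement about $\bar w$ follows from \eqref{eEquiv} with $q=1,\dots,r$, since $\Lap_{\bar w}=vL$ and $m\le r$.

It remains to show that an $\Orth$-optimal design $u$ for a simple graph is uniform. The null space of $\Lap_u$ is spanned by the restrictions of $u^{1/2}$ to the components. For a vertex $i$ in a component $C$, condition \eqref{eEquiv} with $q=0$ therefore reads
$$1-\frac{u_i}{\sum_{j\in C}u_j}=ru_i.$$
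So $u$ is constant on each component. The conditions for $q=1$ and $q=2$ now say that $d_i/u_i^2$ and $d_i(d_i+1)/u_i^3$ are independent of $i$. Eliminating $u_i$ shows that $(d_i+1)^2/d_i$ is independent of $i$. This expression is strictly increasing for $d_i\ge1$, so the graph is regular and $u=\bar w$.
\end{proof}

\begin{example}\label{exChang}
Every vertex-transitive graph and every strongly regular graph is walk-regular. The Petersen graph has automorphism group $S_5$, which contains no element of order $10$. The three Chang graphs are strongly regular and not even vertex-transitive. None of these graphs is cyclic in Rosa's sense, but $\bar w$ is $\Orth$-optimal for all of them.
\end{example}

\subsection{Partitions of the treatments}

For a partition $\Pi$ of the treatments, let $w^\Pi$ be obtained from $w$ by averaging within each cell. If this never decreases any criterion, then only one proportion per cell has to be optimized.

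\begin{theorem}\label{tPart}
For any system of contrasts and any partition $\Pi$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Phi(w^\Pi)\ge\Phi(w)$ for all designs $w$ and all $\Phi\in\Orth$;
\item[(b)] the same holds for the criteria $\Phi_{-1},\dots,\Phi_{-r}$;
\item[(c)] whenever a design $u$ is constant on the cells, so are the diagonals of $\Lap_u,\Lap_u^2,\dots,\Lap_u^r$.
\end{enumerate}
Moreover, one partition with these properties is coarser than all the others.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b), and let $u$ be constant on the cells. For $k=1,\dots,r$, the design $u$ maximizes $\Phi_{-k}$ among the designs with $w^\Pi=u$. Its derivative in the direction $e_i-e_j$ thus vanishes whenever $i$ and $j$ share a cell. By \eqref{eGrad}, this gives (c).

Assume (c), take a design $w$, and apply Lemma \ref{lSupport}(ii) with $u=w^\Pi$. By interpolation, $g(\Lap_u)$ is a linear combination of $\Lap_u,\dots,\Lap_u^r$. So $g(\Lap_u)_{ii}/u_i$ is constant on the cells. Since $w$ and $u$ have the same total on each cell,
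$$\Phi(w)\le\sum_i\frac{w_i}{u_i}g(\Lap_u)_{ii}=\sum_ig(\Lap_u)_{ii}=\Phi(u).$$

Finally, given any $\Pi$, form $\Pi'$ by keeping two members $i,j$ of a cell together exactly when $(\Lap_u^k)_{ii}=(\Lap_u^k)_{jj}$ for $k=1,\dots,r$ and all designs $u$ constant on the cells of $\Pi$. Suppose that $\Sigma$ satisfies (c) and refines $\Pi$. Every such $u$ is constant on the cells of $\Sigma$, so $\Sigma$ refines $\Pi'$. Start with a single cell and repeat this operation. After at most $v-1$ proper refinements we reach a partition that satisfies (c) and is refined by every partition satisfying (c).
\end{proof}

The orbits of any group of permutations preserving $L$ satisfy (c), which recovers the reduction in Theorem 6 of \cite{Rosa}. The coarsest partition can have fewer cells than there are orbits.

\begin{example}[Example \ref{exChang} cont.]
Compare the test treatments according to a walk-regular graph with adjacency matrix $A$, and compare each of them with one control. Since $A$ has constant row sums, the matrices
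$$\begin{bmatrix}\alpha&\beta1^T\\\gamma1&f(A)+\delta11^T\end{bmatrix},\qquad f\text{ a polynomial},$$
form an algebra. It contains $\Lap_u$ whenever $u$ is constant on the test treatments, and the lower block of each member has a constant diagonal. Hence, for every $\Phi\in\Orth$, only the proportion of the control has to be optimized. For a Chang graph this does not follow from symmetry.
\end{example}

\subsection{Large regular graphs}

Fix $d\ge3$ and put $\lambda_\pm=d\pm2\sqrt{d-1}$. We call a sequence of connected simple $d$-regular graphs with $v\to\infty$ \emph{nearly Ramanujan} if it has $o(v)$ cycles of each fixed length, and all positive eigenvalues of $L$ lie in $[\lambda_--o(1),\lambda_++o(1)]$. The girth of a graph is the length of its shortest cycle.

Let $\mu$ be the spectral measure of the Laplacian of the infinite $d$-regular tree at a vertex. It has a density that is positive on $(\lambda_-,\lambda_+)$ and zero elsewhere (\cite{McKay}).

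\begin{theorem}\label{tLarge}
For every nearly Ramanujan sequence,
\begin{enumerate}
\item[(i)] $\inf_{q\in[0,\infty]}\eff_q(\bar w)\to1$;
\item[(ii)] $\inf_{\Phi\in\Orth}\eff_\Phi(\bar w)\to1$ if and only if the girth tends to infinity.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $k\ge1$, the ball of radius $k$ around $i$ is a tree for all but $o(v)$ vertices $i$. At these vertices $(L^k)_{ii}=\int\lambda^k\,d\mu$. By polynomial approximation on $[0,2d]$, every continuous $g$ with $g(0)=0$ satisfies
\begin{equation}\label{eLocal}
\frac1v\sum_i\Big|g(L)_{ii}-\int g\,d\mu\Big|\to0.
\end{equation}
In particular, the empirical distribution of the eigenvalues tends to $\mu$. If the girth tends to infinity, \eqref{eLocal} also holds with the maximum over $i$ in place of the average.

(i) By \eqref{eLocal} and Corollary \ref{cLimit}, $\eff_q(\bar w)\to1$ for each $0<q<\infty$. Also $\eff_0(\bar w)=1$ by \eqref{eEquiv}, since $L^0=I-J/v$. For each $q\in[0,\infty]$, the eigenvalue assumption gives
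$$v\,\Phi_{-q}(\bar w)\to\sigma(q):=\Big(\int\lambda^q\,d\mu\Big)^{-1/q},$$
where $\sigma$ is extended continuously to $0$ and $\infty$. Choose $0=q_0<\dots<q_n=\infty$ with $\sigma(q_{j+1})\ge(1-\varepsilon)\sigma(q_j)$ for all $j<n$. For $q\in[q_j,q_{j+1}]$, monotonicity in $q$ gives
$$\eff_q(\bar w)\ge\eff_{q_j}(\bar w)\,\frac{\Phi_{-q_{j+1}}(\bar w)}{\Phi_{-q_j}(\bar w)}\ge1-\varepsilon-o(1).$$

(ii) Suppose that the girth tends to infinity. Let $E_k(w)$ be the sum of the $k$ smallest eigenvalues of $N(w)$. If $E_k(\bar w)\ge\gamma E_k(w)$ for all $k$, then $\Phi(\bar w)\ge\gamma\Phi(w)$ for all $\Phi\in\Orth$. This is the weak majorization inequality for symmetric, concave, non-decreasing functions (\cite{MarshallOlkin}, Chapter 3). So it suffices to show that the $E_k$-efficiency of $\bar w$ tends to $1$ for any sequence of indices $k\le r$. Passing to a subsequence, assume that $k/v\to\eta\in[0,1]$.

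Choose $t\in[\lambda_-,\lambda_+]$ with $\mu([t,\lambda_+])=\eta$. Then
\begin{equation}\label{eEk}
\frac vkE_k(\bar w)=\frac1k\sum_{j\le k}\frac1{\lambda_j(L)}\to\zeta,
\end{equation}
where $\zeta=\eta^{-1}\int_t^{\lambda_+}\lambda^{-1}d\mu$ if $\eta>0$, and $\zeta=1/\lambda_+$ if $\eta=0$.

For $0<2\varepsilon<\lambda_-$, take a continuous $f$ with $0\le f\le1$ that vanishes below $t-2\varepsilon$ and equals $1$ above $t-\varepsilon$. Put $Y=f(K^TK)$. Eventually $\tr Y\ge k$: if $\eta<1$, then $\tr Y/v\to\int f\,d\mu>\eta$, and if $\eta=1$, then eventually $Y=I$. By Ky Fan's principle, $E_k(w)$ is the minimum of $\tr(XN(w))$ over $0\preceq X\preceq I$ with $\tr X=k$. Together with Lemma \ref{lSupport}(i) for $u=1_v$, this gives, for every design $w$,
$$E_k(w)\le\frac k{\tr Y}\tr(YN(w))\le\frac k{\tr Y}\max_ig(L)_{ii},\qquad g(\lambda)=f(\lambda)/\lambda.$$
Consequently,
$$\limsup\ \frac vk\sup_wE_k(w)\le\frac{\int\lambda^{-1}f\,d\mu}{\int f\,d\mu}.$$
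The right-hand side tends to $\zeta$ as $\varepsilon\to0$. In view of \eqref{eEk}, the efficiency tends to $1$.

Conversely, suppose that the girth does not tend to infinity. Along a subsequence, each graph has a vertex $i$ on a cycle of a fixed length $\ell$. With $A$ the adjacency matrix,
$$dL^+=I-J/v+\sum_{k\ge1}\big(d^{-k}A^k-J/v\big).$$
Eventually the $k$-th term has norm at most $\gamma^k$ for a fixed $\gamma<1$, because $2\sqrt{d-1}<d$. Let $t_k$ count the closed walks of length $k$ at a vertex of the $d$-regular tree. They project injectively to closed walks at $i$, and the two walks around the cycle are not among their images. Hence $(A^k)_{ii}\ge t_k$ for all $k$, and $(A^\ell)_{ii}\ge t_\ell+2$. Put
$$\beta=\int\lambda^{-1}d\mu=\frac1d\Big(1+\sum_{k\ge1}t_kd^{-k}\Big),\qquad\delta=2d^{-\ell-1}.$$
Then $\liminf L^+_{ii}\ge\beta+\delta$, whereas $\tr N(\bar w)=\tr L^+/v\to\beta$.

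For a design $w$ on a connected graph, \eqref{eProj} gives $KN(w)K^T=M(w)-ww^T$. Since $K^TL^+K=I$, we obtain $\tr N(w)=\sum_jw_jL^+_{jj}-w^TL^+w$. For $w=(1-\varepsilon)\bar w+\varepsilon e_i$, this equals $(1-\varepsilon)(\tr L^+/v+\varepsilon L^+_{ii})$. Therefore
$$\liminf\tr N(w)\ge\beta+\varepsilon\delta-\varepsilon^2(\beta+\delta)>\beta$$
for a small fixed $\varepsilon>0$. The trace belongs to $\Orth$, so $\inf_\Phi\eff_\Phi(\bar w)$ does not tend to $1$.
\end{proof}

\begin{example}
A uniformly random $d$-regular graph satisfies the eigenvalue assumption with probability tending to one (\cite{Friedman}). With probability tending to one it is also connected and has no non-trivial automorphism, and its numbers of short cycles have Poisson limits (see \cite{Wormald}). Thus the efficiency of $\bar w$ tends to $1$ in probability, uniformly over the Kiefer criteria, although there is no symmetry to use. For $q=\infty$ alone, the design problem is dual to the semidefinite relaxation of the maximum cut, and the statement corresponds to the value found by \cite{MontanariSen}. The convergence is not uniform over $\Orth$, because the probability of a triangle has a positive limit.
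\end{example}

\begin{thebibliography}{99}

\bibitem[Araki(1990)]{Araki}
H. Araki. On an inequality of Lieb and Thirring. \emph{Letters in Mathematical Physics}, 19:167--170, 1990.

\bibitem[Assump\c{c}\~ao et~al.(2026)]{ACG}
H. Assump\c{c}\~ao, G. Coutinho, and C. Godsil. Total conformal rigidity in graphs. arXiv:2605.08508, 2026.

\bibitem[Chung and Langlands(1996)]{ChungLanglands}
F. R. K. Chung and R. P. Langlands. A combinatorial Laplacian with vertex weights. \emph{Journal of Combinatorial Theory, Series A}, 75:316--327, 1996.

\bibitem[Friedman(2008)]{Friedman}
J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the American Mathematical Society}, 195(910), 2008.

\bibitem[Giovagnoli et~al.(1987)]{GPW}
A. Giovagnoli, F. Pukelsheim, and H. P. Wynn. Group invariant orderings and experimental designs. \emph{Journal of Statistical Planning and Inference}, 17:159--171, 1987.

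\bibitem[Godsil and McKay(1980)]{GodsilMcKay}
C. D. Godsil and B. D. McKay. Feasibility conditions for the existence of walk-regular graphs. \emph{Linear Algebra and its Applications}, 30:51--61, 1980.

\bibitem[Harman(2004)]{Harman04}
R. Harman. Minimal efficiency of designs under the class of orthogonally invariant information criteria. \emph{Metrika}, 60:137--153, 2004.

\bibitem[Harman(2008)]{Harman08}
R. Harman. Equivalence theorem for Schur optimality of experimental designs. \emph{Journal of Statistical Planning and Inference}, 138:1201--1209, 2008.

\bibitem[Marshall and Olkin(1979)]{MarshallOlkin}
A. W. Marshall and I. Olkin. \emph{Inequalities: Theory of Majorization and Its Applications}. Academic Press, 1979.

\bibitem[McKay(1981)]{McKay}
B. D. McKay. The expected eigenvalue distribution of a large regular graph. \emph{Linear Algebra and its Applications}, 40:203--216, 1981.

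\bibitem[Montanari and Sen(2016)]{MontanariSen}
A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. In \emph{Proceedings of the 48th ACM Symposium on Theory of Computing}, 2016.

\bibitem[Pukelsheim(2006)]{Pukelsheim}
F. Pukelsheim. \emph{Optimal Design of Experiments}. SIAM, 2006.

\bibitem[Rosa(2016)]{Rosa}
S. Rosa. Optimal designs for treatment comparisons represented by graphs. arXiv:1612.06571, 2016.

\bibitem[Rosa and Harman(2016)]{RosaHarman}
S. Rosa and R. Harman. Optimal approximate designs for estimating treatment contrasts resistant to nuisance effects. \emph{Statistical Papers}, 57:1077--1106, 2016.

\bibitem[Specht(1960)]{Specht}
W. Specht. Zur Theorie der elementaren Mittel. \emph{Mathematische Zeitschrift}, 74:91--98, 1960.

\bibitem[Wormald(1999)]{Wormald}
N. C. Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics, 1999}, pages 239--298. Cambridge University Press, 1999.

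\end{thebibliography}

\end{document}
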